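\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Pn}{\mathbb{P}_n}

\begin{document}

\title{Two-phase studies without positivity: an efficient update for parametric outcome models and a design criterion for the Cox model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Efficient two-phase designs often measure the expensive covariates only on subjects with extreme outcomes. Weighting and update estimators are then undefined, whereas likelihood methods smooth over the cheap covariates. We ask what can be estimated under a known design with neither positive selection probabilities nor smoothness. We first consider a regular parametric outcome model with a positive density, and a covariate density that is bounded above and below relative to a known measure. Under every design, identifiability and nonsingular information over the class of covariate densities suffice for root-$n$ estimation, uniformly over that class. At almost every such parameter value, a randomized joint update attains the semiparametric efficiency bound, and its confidence regions are valid uniformly over the class. The exceptional set cannot be removed in general. It is empty if the probability of selection given the covariates is bounded below by a positive function of the cheap covariates. We then consider the Cox model with bounded covariates and hazards, where dropout may depend on atomless cheap covariates. For designs based on the observed time and event indicator, uniform root-$n$ estimation is possible if and only if there is a time interval on which failures can be selected and the reciprocal of the selection probability for dropouts is integrable. If only early failures and late censored subjects are selected, with a gap between them, then no valid test has power above its level against a range of fixed effects, at any sample size.
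\end{abstract}

\section{Introduction}

In a two-phase study, an outcome and some cheap covariates are recorded for a whole cohort, and these records determine whose expensive covariates are measured. The savings are greatest when Phase II is concentrated on the most informative subjects. Sequencing studies of quantitative traits, for example, often select only the two tails of the trait distribution \citep{lin2013}. \citet{tao2020} showed that, for effects near zero, the semiparametric information is maximized by selecting subjects with extreme residuals. For a survival outcome, these are the early failures and the subjects censored late. Under such designs, most of the cohort has no chance of selection.

One family of methods weights the Phase II subjects by their inverse selection probabilities. It includes augmented inverse-probability weighting \citep{robins1994}, raking and targeted estimators \citep[see][]{qiu2026}, and the update estimators of \citet{chen2000}. These methods remain valid when the working model for the expensive covariates is wrong, so they tolerate any number of cheap covariates. \citet{zhou2025} derived the optimal update and proposed a joint update that combines several working models. Their theory requires positivity, that is, selection probabilities bounded away from zero. Their estimator also falls short of the semiparametric efficiency bound, as their simulations under the Cox model show.

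A second family maximizes a semiparametric likelihood \citep{zeng2014,tao2017}. These estimators are efficient and allow some selection probabilities to be zero. They estimate the conditional distribution of the expensive covariates by kernels or splines, however, and their theory needs that distribution to be smooth in the cheap covariates. Conditional likelihood, pseudoscore and related methods also allow certain zero probabilities \citep{lawless1999,chatterjee2003,che2023}, but they are not efficient in general.

The difficulty is greatest in a stratum of the cheap covariates from which nobody is selected. There the data follow a semiparametric mixture model, and the mixing distribution need not be identifiable. Estimating functions that are unbiased for every mixing distribution can be obtained by projection \citep{tsiatis2004,bonhomme2012}; see \citet{bonhomme2026} for recent related work. Results on efficiency at every mixing distribution either concern particular models \citep{vdv1996} or assume that the efficient score is continuous or can be suitably estimated \citep{klaassen1987,bhanja1992}. Such assumptions cannot simply be dropped in general semiparametric models, where positive information does not imply root-$n$ estimability \citep{ritov1990}.

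In this paper, we ask whether one must choose among an efficient design, an efficient analysis and freedom from smoothness assumptions. For regular parametric outcome models and covariate densities bounded above and below, no choice is needed. Under an arbitrary known design, identifiability and nonsingular information imply uniform root-$n$ estimability (Theorem~\ref{th:pilot}). At almost every such parameter value, a joint update is efficient and gives inference that is uniformly valid over the covariate densities (Theorem~\ref{th:eff}). To our knowledge, this is also new for mixture models, which correspond to an empty Phase II sample.

For the Cox model with covariate-dependent dropout, the choice is real. Under boundedness conditions and with atomless cheap covariates, we characterize the outcome-dependent designs that permit uniform root-$n$ estimation (Theorem~\ref{th:cox}). Failures and dropouts must both be sampled during some common period, however short. When early failures are separated in time from the selected censored subjects, valid tests have no power against a range of fixed effects (Theorem~\ref{th:gap}). The lower bounds use the device of \citet{robins1997}, in which a latent class is hidden in the fine structure of a covariate.

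\section{Methods}

\subsection{Preliminaries}

Let $Y$ be the outcome, $X$ the expensive covariates and $Z$ the cheap covariates, all Euclidean vectors. Let $R$ indicate selection into Phase II. We observe $n$ independent copies of $O=(Y,Z,R,RX)$, with empirical measure $\Pn$. A \emph{design} is a known measurable function $\pi$ with values in $[0,1]$ such that $P(R=1\mid Y,X,Z)=\pi(Y,Z)$. Estimators and tests may be randomized.

In this subsection and the next, $Y$ has conditional density $f(y\mid x,z;\theta)$ with respect to a $\sigma$-finite measure $\nu_Y$, and $(X,Z)$ has density $\rho$ with respect to a known probability measure $\nu$. We write $P_{\theta,\rho}$ for the law of $O$.

\begin{condition}\label{c:rho}
The density $\rho$ belongs to a known convex, $L_1(\nu)$-closed set $\mathcal R$ of densities with values in $[M^{-1},M]$, where $M>1$ is a constant.
\end{condition}

\begin{condition}\label{c:f}
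The parameter space $\Theta\subset\mathbb R^d$ is compact and convex. The function $f$ is positive and jointly measurable. The map $\theta\mapsto\xi_\theta\equiv f^{1/2}(\cdot\mid\cdot\,;\theta)\in L_2(\nu_Y\times\nu)$ has a continuous derivative $\dot\xi_\theta$ on an open set containing $\Theta$.
\end{condition}

The main case is that $\mathcal R$ contains all densities between $M^{-1}$ and $M$, which need not even be continuous. Let $S_\theta=2\dot\xi_\theta/\xi_\theta$ be the full-data score, and define the space of unbiased estimating functions
\[
\mathcal G_\theta=\big\{g(O):\ \E_{\theta,\rho}(g^2)<\infty,\ \E_\theta(g\mid X,Z)=0\big\}.
\]
By Condition~\ref{c:rho}, this space does not depend on $\rho$. When the covariate distribution is unrestricted, its scores have the form $\E\{a(X,Z)\mid O\}$, and a mean-zero function is orthogonal to all of them exactly when it belongs to $\mathcal G_\theta$. The efficient score $S^*_{\theta,\rho}$ is therefore the componentwise projection of $S_\theta$ onto $\mathcal G_\theta$ under $(\theta,\rho)$. The efficient information is $I(\theta,\rho)=\E_{\theta,\rho}(S^*_{\theta,\rho}S^{*\T}_{\theta,\rho})$, and its inverse is the semiparametric efficiency bound \citep[Chapter 25]{vdv1998}.

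\begin{condition}\label{c:id}
The value $\theta_0$ is interior to $\Theta$. For all $\rho,\rho'\in\mathcal R$ and $\theta\in\Theta\setminus\{\theta_0\}$, we have $P_{\theta_0,\rho}\ne P_{\theta,\rho'}$, and $I(\theta_0,\rho)$ is nonsingular.
\end{condition}

Condition~\ref{c:id} does not require $\rho$ to be identifiable.

\subsection{Efficient Update under an Arbitrary Design}

An update needs an original estimator. Without positivity, inverse-probability weighting does not provide one, but one always exists.

\begin{theorem}\label{th:pilot}
Assume Conditions~\ref{c:rho} and \ref{c:f}. For every design, there is an estimator $\widehat\theta$ such that, at every $\theta_0$ satisfying Condition~\ref{c:id},
\begin{equation}\label{eq:pilot}
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{\rho\in\mathcal R}P_{\theta_0,\rho}\big(n^{1/2}|\widehat\theta-\theta_0|>K\big)=0.
\end{equation}
\end{theorem}

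All proofs are in the Appendix.

We next construct the statistics used for the update. Let $\chi_1,\chi_2,\ldots$ be the indicators of the sets in a countable algebra that generates the $\sigma$-field of $O$. Using the working density $\rho=1$, define
\begin{equation}\label{eq:gj}
A_\theta g=\E_{\theta,1}\{\E_\theta(g\mid X,Z)\mid O\},\qquad
g_j(\cdot\,;\theta)=\lim_{k\to\infty}(\Id-A_\theta)^k\chi_j .
\end{equation}
The limit exists in $L_2(P_{\theta,1})$ and belongs to $\mathcal G_\theta$, so it has mean zero whatever the true covariate density. Set $g_j(\cdot\,;\theta)=0$ for $\theta\notin\Theta$, and write $g(\theta)$ for the vector of the first $q$ of these functions.

The functions $g_j$ may be discontinuous in $\theta$, so we can neither differentiate them nor evaluate them at $\widehat\theta$. We evaluate them on a randomly shifted lattice instead. Let $\zeta$ be uniform on $[0,1]^d$ and independent of the data. For $\epsilon>0$, define
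\[
\Gamma_\epsilon=\epsilon(\mathbb Z^d+\zeta),\qquad
\Psi_\epsilon(t)=\Pn[g(t)]_\epsilon,\qquad
V_\epsilon(t)=\Pn[g(t)]_\epsilon[g(t)]_\epsilon^{\T},
\]
where $[a]_\epsilon=a\,1(|a|\le1/\epsilon)$ is applied componentwise. Put $\epsilon_0=n^{-1/2}$ and $\epsilon_1=n^{-1/4}$, and let $\mathbf e_l$ be the $l$th unit vector. The update has four steps.
\begin{enumerate}
\item Compute an estimator $\widehat\theta$ as in Theorem~\ref{th:pilot}. Let $t_0$ and $t_1$ be its nearest points in $\Gamma_{\epsilon_0}$ and $\Gamma_{\epsilon_1}$.
\item Let $\widehat D$ be the $q\times d$ matrix with $l$th column $\{\Psi_{\epsilon_1}(t_1)-\Psi_{\epsilon_1}(t_1+\epsilon_1\mathbf e_l)\}/\epsilon_1$.
\item Put $\widehat V=V_{\epsilon_0}(t_0)$, $\widehat B=\widehat D^{\T}(\widehat V+q^{-1}\Id)^{-1}$ and $\widehat I=\widehat B\widehat D$.
\item Compute
\[
\overline\theta=t_0+\widehat I^{-1}\widehat B\,\Psi_{\epsilon_0}(t_0),\qquad
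\widehat\Sigma=\widehat I^{-1}\widehat B\widehat V\widehat B^{\T}\widehat I^{-1}.
\]
If $\widehat I$ or $\widehat\Sigma$ is singular, use $\widehat\theta$ and $\Id$ instead.
\end{enumerate}

Let $\Theta_+$ be the set of interior points of $\Theta$ that have a neighborhood $N$ and a measurable function $\delta(z)>0$ such that
\[
P_\theta(R=1\mid X,Z)\ge\delta(Z)\quad\text{almost surely, for every }\theta\in N.
\]
This requirement averages over the outcome, and $\delta$ need not be bounded away from zero. It is much weaker than positivity.

\begin{theorem}\label{th:eff}
Assume Conditions~\ref{c:rho} and \ref{c:f}. For every design, there are a sequence $q=q_n\to\infty$ and a Lebesgue null set $\mathcal N\subset\Theta\setminus\Theta_+$, both depending only on the model and the design, such that the following hold at every $\theta_0\notin\mathcal N$ satisfying Condition~\ref{c:id}.
\begin{enumerate}
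\item[(a)] For every $\rho\in\mathcal R$, we have $\widehat\Sigma\to_pI(\theta_0,\rho)^{-1}$ and
\[
n^{1/2}(\overline\theta-\theta_0)=I(\theta_0,\rho)^{-1}n^{1/2}\Pn S^*_{\theta_0,\rho}+o_p(1).
\]
\item[(b)] Along every sequence $\rho_n\in\mathcal R$, we have $\widehat\Sigma=O_p(1)$ and
\[
n^{1/2}\widehat\Sigma^{-1/2}(\overline\theta-\theta_0)\to_d\mathrm N(0,\Id).
\]
\end{enumerate}
\end{theorem}

Part (a) gives the efficiency of semiparametric maximum likelihood. Part (b) gives the robustness of weighting: Wald regions have diameter $O_p(n^{-1/2})$ and the correct limiting coverage, uniformly over $\mathcal R$.

\begin{remark}
Combining a growing number of moment restrictions is due to \citet{chamberlain1987} and \citet{newey2004}, and rounding the original estimator to a lattice is Le Cam's device. The new step is the random shift. A bounded measurable function is continuous in an averaged sense at almost every point. At such a point, exact unbiasedness makes the mean of $\Psi_\epsilon(t)$ approximately linear in $t$ on the shifted lattice. Step 2 recovers its slope without an estimate of $\rho$.
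\end{remark}

\begin{remark}
No estimator can dispense with the exceptional set. Let $X$ and $Z$ take values in $\{0,1\}$, let $\nu$ be uniform, and let $\mathcal R$ be as large as Condition~\ref{c:rho} allows. Take $P(Y=1\mid X,Z)=(1+e^{-\theta X})^{-1}$, $\Theta=[-1,1]$ and $\pi=Z$. Condition~\ref{c:id} holds at $\theta_0=0$ because of the stratum $Z=1$, and
\[
S^*_{0,\rho}=(Y-1/2)\{ZX+(1-Z)\E(X\mid Z=0)\}.
\]
Changing $\E(X\mid Z=0)$ changes the efficient influence function but not the law of $O$. Hence the expansion in (a) cannot hold for all $\rho$ at this point.
\end{remark}

\subsection{Designs for the Cox Model}

Suppose now that a failure time $\widetilde T$ has hazard $\lambda(t)\exp(W^{\T}\theta)$ given $(X,Z)$. Here $W=(X^{\T},Z_1^{\T})^{\T}$, the vector $Z_1$ is a possibly empty part of $Z$, and $\lambda$ is unknown. Let $C$ be a dropout time, and let follow-up end at time 1. The outcome consists of $T=\min(\widetilde T,C,1)$ and $\Delta=1(\widetilde T=T)$. A failure at time $t$ is selected with probability $\pi_1(t)$, a dropout at time $t<1$ with probability $\pi_0(t)$, and a survivor to time 1 with probability $\pi_*$. Fix $M\ge2$.

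\begin{condition}\label{c:cox}
We have $W\in[-1,1]^d$, $\Var(W)\succeq M^{-1}\Id$, $|\theta|\le M$ and $M^{-1}\le\lambda\le M$. Given $Z$, the dropout time is independent of $(\widetilde T,X)$ and has a hazard bounded by $M$ on $[0,1]$.
\end{condition}

\begin{condition}\label{c:z}
The distribution of $Z$ is fixed and has no atoms, and $\Var(Z_1)\succeq2M^{-1}\Id$.
\end{condition}

Let $\mathcal C$ be the set of laws satisfying these conditions. The independence assumption is the usual one for likelihood methods. The distribution of $X$ and the dropout hazard may depend on $Z$ in any measurable way.

\begin{theorem}\label{th:cox}
Let $\pi_0$ and $\pi_1$ be arbitrary measurable functions into $[0,1]$, let $\pi_*\in[0,1]$, and interpret $1/0$ as $\infty$. Consider the property
\begin{equation}\label{eq:overlap}
\int_J\pi_1(t)\dd t>0\quad\text{and}\quad\int_J\frac{\mathrm dt}{\pi_0(t)}<\infty\qquad\text{for some interval }J\subset(0,1).
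\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{eq:overlap} holds, then there is an estimator with $\sup_{P\in\mathcal C}\E_P|\widehat\theta-\theta|^2=O(n^{-1})$.
\item[(b)] If \eqref{eq:overlap} fails, then for every sequence of estimators $\widehat\theta_1$ of the first coefficient of $X$ and every $K>0$,
\[
\liminf_{n\to\infty}\sup_{P\in\mathcal C}P\big(n^{1/2}|\widehat\theta_1-\theta_1|>K\big)\ge1/2.
\]
\end{enumerate}
\end{theorem}

The criterion is local in time, it treats failures and dropouts differently, and it does not involve $\pi_*$. A Phase II sample can always be thinned at random. Part (a) therefore extends to any design $\pi(T,\Delta,Z)$ that dominates a design satisfying \eqref{eq:overlap}, and part (b) to any design dominated by one violating it.

When the selected failures and dropouts are separated in time, more than the rate is lost. Let $P_\beta$ be the following simple law. The components of $X$ are independent symmetric signs; $X$, $C$ and $Z$ are independent; the baseline and dropout hazards equal 1; and $\theta=\beta\mathbf e_1$.

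\begin{theorem}\label{th:gap}
There is an absolute constant $c>0$ with the following property. Let $0<\tau_1<\tau_2\le1$. Suppose that the design, which may depend on $Z$, selects no failure after $\tau_1$ and no dropout before $\tau_2$. Then, for every $n$ and $|\beta|\le c(\tau_2-\tau_1)$, every test with level $\alpha$ over $\{P\in\mathcal C:\theta=0\}$ has power at most $\alpha$ at $P_\beta$. In particular, no estimator of $\theta$ is uniformly consistent over $\mathcal C$.
\end{theorem}

\begin{remark}
The contrast with Theorem~\ref{th:pilot} comes from convexity. In Section 2.2, the law of the data is linear in the nuisance parameter. Here it involves the product of the conditional laws of $X$ and $C$. If both vary rapidly with $Z$, then the data look as though dropout depended on $X$. Unsampled dropouts can then change the composition of the risk set in a way that imitates, or conceals, a covariate effect.
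\end{remark}

\begin{remark}
Many discrete covariates have the same effect as an atomless one. If $Z$ is discrete, the proof of Theorem~\ref{th:gap} bounds the power by $\alpha+\binom n2\sum_zP(Z=z)^2$. With $n=1000$ and 30 independent balanced binary covariates, this is less than $\alpha+0.0005$.
\end{remark}

\subsection{Examples}

First, consider the normal linear model with a bounded regressor $W$, where $\theta$ contains the regression coefficients and the error variance. Take any design for which $\E(RWW^{\T})$ is nonsingular. Given $(X,Z)$ and $R=1$, the outcome follows a continuous exponential family with statistics $(Y,Y^2)$, so $\theta$ is identifiable. The function $R\{S_\theta-\E(S_\theta\mid X,Z,R=1)\}$ has components in $\mathcal G_\theta$, and its covariance with $S_\theta$ is nonsingular. Thus Condition~\ref{c:id} holds at every interior point. For the two-tail design $\pi=1\{Y\notin[a(Z),b(Z)]\}$ with finite cutoffs, $\Theta_+$ is the whole interior of $\Theta$. The conclusions of Theorem~\ref{th:eff} then hold at every interior point.

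Second, consider the logistic model with bounded regressors. If $\pi(0,z)+\pi(1,z)>0$ for all $z$, then $\Theta_+$ is again the whole interior. Subject to Condition~\ref{c:id}, the update is efficient even when some strata contribute only cases and others only controls. If some strata contribute nobody, this remains true at almost every parameter value.

Last, consider the Cox model. A case-cohort design satisfies \eqref{eq:overlap} for any positive subcohort fraction. So does a design that selects all failures and the dropouts in one short period. A design that selects all failures and all survivors, but no dropouts, does not. Under $P_0$, the martingale residual is $\Delta-T$, so a rule that selects sufficiently extreme residuals is of the type covered by Theorem~\ref{th:gap}.

\section{Discussion}

Positivity plays different roles in the two settings. For the parametric outcome models of Section 2.2, it is a requirement of weighting methods and not of the estimation problem. For the Cox model with covariate-dependent dropout, the local form \eqref{eq:overlap} of positivity is required by every method that is to be uniformly root-$n$ consistent. An analysis of a design that violates it must restrict how the expensive covariates or the dropout hazard depend on the cheap covariates. Selecting a small random sample of the early dropouts along with the early failures removes this need.

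The results establish what is attainable, and we have not studied finite-sample performance. The estimators in Theorems~\ref{th:pilot} and \ref{th:cox} are not designed for computation, and the proof of Theorem~\ref{th:eff} gives no explicit rate for $q_n$. Any original estimator satisfying \eqref{eq:pilot} can be used in Step 1. For the Cox model, we have determined when the root-$n$ rate is uniformly attainable, but not the smallest uniformly attainable variance. Finding that variance, and the design that minimizes it for a given budget, is a natural next problem.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

For Theorems~\ref{th:pilot} and \ref{th:eff}, we may replace $\nu_Y$ by an equivalent probability measure. Let $m$ be the law of $(Y,X,Z,R)$ when $(Y,X,Z)\sim\nu_Y\times\nu$ and $R$ follows the design. Under $(\theta,\rho)$, the full data have density $\xi_\theta^2\rho$ with respect to $m$. In these two proofs and in Lemmas~\ref{l:mean} and \ref{l:g}, norms and limits of functions are in $L_2(m)$ unless stated otherwise. The set $\mathcal R$ is compact and metrizable in the weak-star topology of $L_\infty(\nu)$.

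\begin{lemma}\label{l:mean}
Let $\theta_n,\theta_n'\to\theta$, $\epsilon_n\to0$ and $\theta_n-\theta_n'=O(\epsilon_n)$. Suppose that $h_n\in\mathcal G_{\theta_n'}$, $h\in\mathcal G_\theta$ and $h_n\xi_{\theta_n'}\to h\xi_\theta$. Put $\widetilde h_n=[h_n]_{\epsilon_n}$. Then $\widetilde h_n\xi_{\theta_n}\to h\xi_\theta$ and, uniformly in $\rho\in\mathcal R$,
\[
\E_{\theta_n,\rho}\widetilde h_n=\E_{\theta,\rho}(hS_\theta^{\T})(\theta_n-\theta_n')+o(\epsilon_n).
\]
\end{lemma}

\begin{proof}
Because $\xi_\theta>0$, we have $h_n\to h$ in $m$-measure, so $m(|h_n|>1/\epsilon_n)\to0$. The functions $(h_n\xi_{\theta_n'})^2$ are uniformly integrable, and hence $r_n\equiv\|(h_n-\widetilde h_n)\xi_{\theta_n'}\|\to0$. By Condition~\ref{c:f},
\[
u_n\equiv(\xi_{\theta_n}-\xi_{\theta_n'})/\epsilon_n=\dot\xi_\theta^{\T}(\theta_n-\theta_n')/\epsilon_n+o(1),
\]
so the $u_n^2$ are uniformly integrable. The functions $\epsilon_n\widetilde h_n$ are bounded by 1 and tend to 0 in measure. Thus $\widetilde h_n(\xi_{\theta_n}-\xi_{\theta_n'})=\epsilon_n\widetilde h_nu_n\to0$, which proves the first claim. Since $\E_{\theta_n',\rho}h_n=0$,
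\[
\E_{\theta_n,\rho}\widetilde h_n=-\E_{\theta_n',\rho}(h_n-\widetilde h_n)+\epsilon_n\int\widetilde h_n(\xi_{\theta_n}+\xi_{\theta_n'})u_n\rho\dd m .
\]
The first term is at most $M\epsilon_nr_n^2$ in absolute value. In the second, $\widetilde h_n(\xi_{\theta_n}+\xi_{\theta_n'})\to2h\xi_\theta$. The claim follows from $\E_{\theta,\rho}(hS_\theta)=2\int h\xi_\theta\dot\xi_\theta\rho\dd m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pilot}]
Let $d_H$ be the $L_2$ distance between root densities, and for two sets of laws take the infimum over pairs. Let $\mathcal P_\theta=\{P_{\theta,\rho}:\rho\in\mathcal R\}$, which is convex. We first show that, for some $c=c(\theta_0)>0$,
\begin{equation}\label{eq:sep}
d_H(\mathcal P_\theta,\mathcal P_{\theta_0})\ge c|\theta-\theta_0|\qquad(\theta\in\Theta).
\end{equation}
Otherwise, there are $\theta_n$, $\rho_n$ and $\rho_n'$ with $\epsilon_n=|\theta_n-\theta_0|>0$ and $d_H(P_{\theta_n,\rho_n},P_{\theta_0,\rho_n'})=o(\epsilon_n)$. Along a subsequence, $\theta_n\to\theta^\dagger$, $(\theta_n-\theta_0)/\epsilon_n\to v$, and $\rho_n\to\rho$ and $\rho_n'\to\rho'$ in the weak-star sense. The probability of each event converges, so $P_{\theta^\dagger,\rho}=P_{\theta_0,\rho'}$ and hence $\theta^\dagger=\theta_0$.

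Take $h_n=h=v^{\T}S^*_{\theta_0,\rho}$, and apply Lemma~\ref{l:mean} to the pairs $(\theta_n,\theta_0)$ and $(\theta_0,\theta_0)$. The means of $\widetilde h_n$ under $P_{\theta_n,\rho_n}$ and $P_{\theta_0,\rho_n'}$ differ by $\epsilon_n\{v^{\T}I(\theta_0,\rho)v+o(1)\}$, and its second moments under both laws are bounded. By the Cauchy--Schwarz inequality, the difference of the means is at most a constant times $d_H(P_{\theta_n,\rho_n},P_{\theta_0,\rho_n'})$. This contradiction proves \eqref{eq:sep}.

We now follow the testing construction of Le Cam and Birg\'e. We use the following result \citep[Chapter 16]{lecam1986}. If two dominated convex sets of laws are at distance $d_H\ge a$, then some test between them, based on $n$ independent observations, has both error probabilities at most $\exp(-na^2/2)$, uniformly over the sets.

By Conditions~\ref{c:rho} and \ref{c:f}, $d_H(P_{\theta,\rho},P_{\theta',\rho})\le L|\theta-\theta'|$ for a constant $L$. Choose a maximal $n^{-1/2}$-separated subset of $\Theta$. For each of its points $t$, let $\mathcal B_t$ consist of the laws of $O$ that are dominated by its law under $m$ and lie within $Ln^{-1/2}$ of $\mathcal P_t$. This set is convex because $d_H^2$ is jointly convex. Run the test between each pair of these sets. Let $r(t)$ be the largest distance from $t$ to a point that is preferred to $t$, with $r(t)=0$ if there is none, and let $\widehat\theta$ minimize $r$.

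Let $t^\circ$ be a point of the net within $n^{-1/2}$ of $\theta_0$. The true law belongs to $\mathcal B_{t^\circ}$, and \eqref{eq:sep} gives $d_H(\mathcal B_{t^\circ},\mathcal B_t)\ge c|t-\theta_0|-3Ln^{-1/2}$. If $\widehat\theta\ne t^\circ$, one of the two is preferred to the other, so $|\widehat\theta-t^\circ|\le r(t^\circ)$. There are $O(k^d)$ points of the net within $(k+1)n^{-1/2}$ of $t^\circ$. For large integers $K$, therefore,
\[
P_{\theta_0,\rho}\{r(t^\circ)>Kn^{-1/2}\}\le\sum_{k\ge K}O(k^d)\exp[-\{c(k-1)-3L\}^2/2].
\]
The bound is free of $n$ and $\rho$ and tends to 0 as $K\to\infty$.
\end{proof}

\begin{lemma}\label{l:g}
For $\theta\in\Theta$, the functions $g_j(\cdot\,;\theta)$ in \eqref{eq:gj} span a dense subspace of $\mathcal G_\theta$. The maps $G_j(\theta)=g_j(\cdot\,;\theta)\xi_\theta$ are Borel measurable, have norm at most 1, and are continuous on $\Theta_+$.
\end{lemma}

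\begin{proof}
Work under $(\theta,1)$, and let $Ug=\E(g\mid X,Z)$ for functions $g$ of $O$. Its adjoint is $U^*a=\E(a\mid O)$. Thus $A_\theta=U^*U$ is a nonnegative self-adjoint contraction with kernel $\mathcal G_\theta$, and $(\Id-A_\theta)^k$ converges strongly to the projection onto $\mathcal G_\theta$. This gives the norm bound. It also gives density, because the $\chi_j$ span a dense subspace of $L_2(P_{\theta,1})$.

Each conditional expectation in \eqref{eq:gj} has the form $\E_m(a\xi_\theta^2\mid\cdot)/\E_m(\xi_\theta^2\mid\cdot)$, where $\xi_\theta^2$ is positive and continuous in $L_1(m)$. By induction, $(\Id-A_\theta)^k\chi_j$ is bounded by $2^k$ and is continuous in $\theta$ in $m$-measure. Hence $G_{jk}(\theta)=\xi_\theta(\Id-A_\theta)^k\chi_j$ is continuous, and its pointwise limit $G_j$ is Borel. In particular, $g_j$ has a jointly measurable version, which we use.

Let $N$ and $\delta$ be as in the definition of $\Theta_+$, and take $\theta\in N$ and $\eta\in(0,1)$. Both $U$ and $U^*$ commute with multiplication by $1\{\delta(Z)\ge\eta\}$. If $a(X,Z)$ vanishes outside this event, then
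\[
\E(U^*a)^2\ge\E(Ra^2)\ge\eta\E a^2 .
\]
The operators $UU^*$ and $U^*U$ have the same nonzero spectrum. On functions supported by this event, the spectrum of $A_\theta$ is therefore contained in $\{0\}\cup[\eta,1]$. It follows that
\[
\sup_{\theta\in N}\|G_{jk}(\theta)-G_j(\theta)\|\le(1-\eta)^k+\nu\{\delta(Z)<\eta\}^{1/2}.
\]
The convergence is thus uniform on $N$, and $G_j$ is continuous there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eff}]
For given $(q,\theta,\rho)$, define
\[
D=\E_{\theta,\rho}\{g(\theta)S_\theta^{\T}\},\quad V=\E_{\theta,\rho}\{g(\theta)g(\theta)^{\T}\},\quad B=D^{\T}(V+q^{-1}\Id)^{-1},\quad I_q=BD,\quad s_q=Bg(\theta).
\]

\emph{Step 1: fixed $q$.} Let
\[
\mathcal E_{n,q}=\max\Big\{\epsilon^{-1}\big|\Psi_\epsilon(t)-\Pn g(\theta)-D(\theta-t)\big|+\|V_\epsilon(t)-V\|\Big\}+\E_{\theta,\rho}\big[|g(\theta)|^21\{|g(\theta)|>n^{1/4}\}\big],
\]
where the maximum is over $\epsilon\in\{\epsilon_0,\epsilon_1\}$ and $t\in\Gamma_\epsilon$ with $|t-\theta|\le q\epsilon$, and an empty maximum is 0. Put
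\[
a_{n,q}(\theta)=\sup_{\rho\in\mathcal R}\E_{\theta,\rho}\min(1,e^q\mathcal E_{n,q}).
\]
The expectation is continuous in $\rho\in L_1(\nu)$, so the supremum can be taken over a countable set and $a_{n,q}$ is measurable. We claim that $a_{n,q}\to0$ almost everywhere, and uniformly on compact subsets of $\Theta_+$.

By Lemma~\ref{l:g} and the Lebesgue differentiation theorem for Bochner integrals, almost every interior $\theta$ is a Lebesgue point of all the $G_j$. It suffices to show that $\mathcal E_{n,q}\to_p0$ under $(\theta_n,\rho_n)$, where $\rho_n$ is arbitrary and either $\theta_n=\theta$ is such a point or $\theta_n\to\theta\in\Theta_+$. In the first case, averaging over $\zeta$ gives
\[
\E\sum_{t\in\Gamma_\epsilon,\,|t-\theta_n|\le q\epsilon}\|G_j(t)-G_j(\theta)\|=\epsilon^{-d}\int_{|t-\theta|\le q\epsilon}\|G_j(t)-G_j(\theta)\|\dd t\to0 .
\]
In the second case, the sum tends to 0 by continuity, since the number of terms is bounded. Every subsequence therefore has a further subsequence along which these sums tend to 0 for almost every $\zeta$. Fix such a $\zeta$.

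Apply Lemma~\ref{l:mean} with $\theta_n'=t$. It shows that $[g(t)]_\epsilon-g(\theta_n)$ has second moment $o(1)$ and mean $D(\theta_n-t)+o(\epsilon)$ under $(\theta_n,\rho_n)$. Here we used $G_j(\theta_n)\to G_j(\theta)$, which implies that the matrices $D$ at $\theta_n$ and at $\theta$ differ by $o(1)$ uniformly in $\rho$. Since $\epsilon\ge n^{-1/2}$, Chebyshev's inequality handles the first term of $\mathcal E_{n,q}$. The convergence of $G_j(\theta_n)$ also makes $|g(\theta_n)|^2$ uniformly integrable under $(\theta_n,\rho_n)$. This handles the last term and, together with the weak law of large numbers, the second. The claim follows.

\emph{Step 2: choice of $q_n$.} By Egorov's theorem, there are sets $E_q$ of measure at most $2^{-q}$ and increasing integers $N_q\ge e^q$ such that $a_{n,q}\le1/q$ on $\Theta\setminus E_q$ for $n\ge N_q$. Enlarge $N_q$ so that this also holds at all points whose distance from the complement of $\Theta_+$ is at least $1/q$. For $n\ge N_1$, let $q_n=\max\{q:N_q\le n\}$, and let $\mathcal N=(\limsup_qE_q)\setminus\Theta_+$. Then $\mathcal N$ is null, $q_n\to\infty$ and $q_n\le\log n$. From now on, $q=q_n$, and $\theta=\theta_0\notin\mathcal N$ satisfies Condition~\ref{c:id}. We have
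\begin{equation}\label{eq:err}
\mathcal E_{n,q}=o_p(e^{-q})\quad\text{uniformly in }\rho.
\end{equation}

\emph{Step 3: the information.} For $v\in\mathbb R^d$, the vector $a=B^{\T}v$ minimizes
\[
\E\{v^{\T}S_\theta-a^{\T}g(\theta)\}^2+|a|^2/q,
\]
and the minimum is $\E(v^{\T}S_\theta)^2-v^{\T}I_qv$. The minimum decreases in $q$. By Lemma~\ref{l:g}, it tends to $\E(v^{\T}S_\theta-v^{\T}S^*_{\theta,\rho})^2$. With the Pythagorean identity, this gives
\begin{equation}\label{eq:info}
I_q\uparrow I(\theta,\rho),\qquad\E(v^{\T}s_q-v^{\T}S^*_{\theta,\rho})^2\le v^{\T}\{I(\theta,\rho)-I_q\}v\to0
\end{equation}
for each $\rho$.

The matrices $D$ and $V$ are weak-star continuous in $\rho$. The sets $\{\rho:I_q\succ q^{-1}\Id\}$ are therefore open and increasing, and they cover $\mathcal R$. By compactness, the eigenvalues of $I_q$ are bounded away from 0, uniformly in $\rho$ and in large $q$. They are bounded above because $I_q\preceq\E(S_\theta S_\theta^{\T})$. The eigenvalues of $\Omega_q=\Var(s_q)=BVB^{\T}$ are likewise bounded above and below. Indeed, $\Omega_q\preceq I_q$, and $I_q=\E(s_qS_\theta^{\T})$ implies $(v^{\T}I_qv)^2\le(v^{\T}\Omega_qv)\E(v^{\T}S_\theta)^2$.

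\emph{Step 4: the expansion.} All statements in this step are uniform in $\rho$ unless $\rho$ is said to be fixed. By \eqref{eq:pilot}, with probability tending to 1, the points $t_0$, $t_1$ and $t_1+\epsilon_1\mathbf e_l$ all occur in the maximum defining $\mathcal E_{n,q}$. By \eqref{eq:err}, the differences $\widehat D-D$ and $\widehat V-V$ are $o_p(e^{-q})$, and
\[
n^{1/2}\Psi_{\epsilon_0}(t_0)=n^{1/2}\Pn g(\theta_0)+Dn^{1/2}(\theta_0-t_0)+o_p(e^{-q}).
\]
The norms of $D$, $V$ and the ridge inverses are bounded by polynomials in $q$, and $n^{1/2}\Pn g(\theta_0)=O_p(q^{1/2})$. Hence
\[
n^{1/2}(\overline\theta-\theta_0)=I_q^{-1}n^{1/2}\Pn s_q+o_p(1),\qquad\widehat\Sigma=I_q^{-1}\Omega_qI_q^{-1}+o_p(1).
\]
For fixed $\rho$, part (a) follows from \eqref{eq:info}, since $s_q$ and $S^*_{\theta_0,\rho}$ have mean zero. Finally, $|s_q|\le O(q^{3/2})|g(\theta_0)|$ and $q\le\log n$. The last term of $\mathcal E_{n,q}$ thus gives the Lindeberg condition for $s_q$ along every sequence $\rho_n$, and part (b) follows.
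\end{proof}

We turn to the Cox model. A dot denotes a time derivative. Let
\[
\varphi_\beta(x)=\frac{\sinh\beta+x\cosh\beta}{\cosh\beta+x\sinh\beta}.
\]
The next lemma shows that the mean $x(t)$ of the first component $X_1$ in the risk set can be made to follow any small Lipschitz path, without changing the law of the Phase I data.

\begin{lemma}\label{l:hide}
There is an absolute constant $c_0>0$ with the following property. Let $|\beta|,|\beta'|\le c_0$, and let $x$ be Lipschitz on $[0,1]$ with $|x|,|\dot x|\le c_0$. Let $y(t)$ and $p(t)$ be the at-risk probability and the failure density under $P_\beta$. Let $Q$ be the law of $(T,\Delta,X,Z)$ that agrees with $P_\beta$, except that the sign $X_1$ has the following conditional mean given the other variables:
\begin{equation}\label{eq:means}
\begin{cases}
\varphi_{\beta'}(x)&\text{for a failure at }t,\\
x-\dot x+(p/y)\{x-\varphi_{\beta'}(x)\}&\text{for a dropout at }t,\\
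x(1)&\text{for a survivor.}
\end{cases}
\end{equation}
Then, for each $n$, $Q^n$ is a limit in total variation of finite mixtures of laws $P^n$ with $P\in\mathcal C$ and $\theta=\beta'\mathbf e_1$.
\end{lemma}

\begin{proof}
For $s,\iota\in\{-1,1\}$, define
\[
\lambda=\frac{p}{y(\cosh\beta'+x\sinh\beta')},\qquad
K_s(t)=y(t)\frac{1+sx(t)}2\exp\Big(e^{\beta's}\int_0^t\lambda\Big),
\]
\[
\widetilde K_\iota=\frac{K_1+K_{-1}}2+\iota(K_1-K_{-1}).
\]
We have $\lambda=1+O(c_0)$. The function $\widetilde K_\iota$ and its derivative are within $O(c_0)$ of $e^{-t}/2$ and $-e^{-t}/2$, respectively. For small $c_0$, therefore, $\widetilde K_\iota$ is positive, and both $\lambda$ and the hazard $-(\mathrm d/\mathrm dt)\log\widetilde K_\iota$ lie in $[1/2,2]$. Also, $\widetilde K_1(0)+\widetilde K_{-1}(0)=1$.

Give a subject the class $\iota$ with probability $\widetilde K_\iota(0)$, independently of $Z$. Given the class, let $X_1$ have mean $\iota/2$, and let $C$ independently have survival function $\widetilde K_\iota/\widetilde K_\iota(0)$ on $[0,1]$. Let the other components of $X$ be independent symmetric signs, and let the failure hazard be $\lambda e^{\beta'X_1}$. Then
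\[
P(X_1=s,C\ge t)=\sum_\iota\widetilde K_\iota(t)\frac{1+s\iota/2}2=K_s(t),
\]
so $P(X_1=s,T\ge t)=y(1+sx)/2$. Multiplying by $\lambda e^{\beta's}$ shows that failures have density $p$ and that $X_1$ has mean $\varphi_{\beta'}(x)$ among them. Since $\dot y=-p-y$, dropouts have density $y$, and the mean of $X_1$ among them is $\{-(\mathrm d/\mathrm dt)(yx)-p\varphi_{\beta'}(x)\}/y$. This is the expression in \eqref{eq:means}, so the subject has law $Q$.

Now partition the range of $Z$ into $N$ cells of equal probability. Draw one class independently for each cell, and give it to all subjects in the cell. For fixed classes, $C$ is independent of $(\widetilde T,X)$ given $Z$, and
\[
\Var(a^{\T}X+b^{\T}Z_1)\ge\tfrac34|a|^2+\Var(a_1\iota/2+b^{\T}Z_1)\ge\tfrac12|a|^2+\tfrac12\Var(b^{\T}Z_1).
\]
Each resulting law thus belongs to $\mathcal C$. When the $n$ subjects fall in different cells, their classes are independent. The mixture is therefore within $\binom n2/N$ of $Q^n$ in total variation, and we let $N\to\infty$.
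\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cox}(a)]
Below, $c$ and $L$ are positive constants depending only on $(M,d)$, while $L_J$ may also depend on the design and the chosen interval. Their values may change from line to line.

\emph{Step 1: the estimator.} By \eqref{eq:overlap}, for some $\delta>0$ the set $\{\pi_1\ge\delta\}$ has a density point in the interior of an interval on which $1/\pi_0$ is integrable. We can therefore choose a closed interval $J\subset(0,1)$, of length $\eta$ as small as we wish, such that $\int_J1/\pi_0<\infty$ and $A=J\cap\{\pi_1\ge\delta\}$ meets the first and last thirds of $J$ in sets $A_1$ and $A_2$ of positive measure. The required smallness of $\eta$ will depend only on $(M,d)$.

For a signed measure $\sigma$ on $[-1,1]^d$, write $\sigma(\phi)=\int\phi\dd\sigma$ and define
\[
\|\sigma\|=\sup_k2^{-|k|}|\sigma(w^k)|,
\]
where $k$ ranges over multi-indices. This norm is at most the total variation norm. For a power series $\phi=\sum_ka_kw^k$, put $\|\phi\|_*=\sum_k2^{|k|}|a_k|$. Then $|\sigma(\phi)|\le\|\phi\sigma\|\le\|\phi\|_*\|\sigma\|$.

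Let $\delta_W$ be the point mass at $W$. Let $\Phi(P)$ be the collection, indexed by $t\in J$, of the expectations of $1(T\le t)$ times each of
\[
1,\qquad\Delta,\qquad\frac{R\Delta1(T\in A)}{\pi_1(T)}\delta_W,\qquad\frac{R(1-\Delta)1(T\in J)}{\pi_0(T)}\delta_W .
\]
Its norm is the supremum over $t$ and the four components. Let $\widehat\Phi$ be its empirical version. For a real variable $U$, symmetrization and Doob's inequality give
\[
\E\sup_t|(\Pn-P)U1(T\le t)|^2\le16\,\E(U^2)/n.
\]
The two weights have second moments at most $1/\delta$ and $M\int_J1/\pi_0$. Summing over $k$ with weights $4^{-|k|}$ gives $\E\|\widehat\Phi-\Phi(P)\|^2\le L_J/n$.

Fix a countable subset of $\mathcal C$ whose image under $\Phi$ is dense in $\Phi(\mathcal C)$. Let $\widehat P$ be its first element that minimizes $\|\widehat\Phi-\Phi(\cdot)\|$ to within $n^{-1/2}$, and let $\widehat\theta$ be the coefficient of $\widehat P$. Then $\E\|\Phi(\widehat P)-\Phi(P)\|^2\le L_J/n$. It remains to prove that, for $P,P'\in\mathcal C$,
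\begin{equation}\label{eq:stab}
|b|\le L_J\epsilon,\qquad\text{where }b=\theta-\theta'\text{ and }\epsilon=\|\Phi(P)-\Phi(P')\|.
\end{equation}
We may assume $b\ne0$. Primes refer to $P'$.

\emph{Step 2: the risk sets.} Let $\mu_t(\mathrm dw)=P(T\ge t,W\in\mathrm dw)$, with total mass $y(t)$, and let $p(t)$ be the failure density. For a positive measure $\mu$, let $\mathsf T_a\mu=e^{a^{\T}w}\mu/\mu(e^{a^{\T}w})$. The law of $W$ among failures at $t$ is $\sigma_t=\mathsf T_\theta\mu_t$, and
\begin{equation}\label{eq:flow}
\dot\mu_t=-p(t)\sigma_t-\kappa_t,\qquad0\le\kappa_t\le M\mu_t,
\end{equation}
where $\kappa_t(\mathrm dw)\dd t$ is the probability of a dropout at $t$ with $W\in\mathrm dw$. Condition~\ref{c:cox} implies $c\le y,p\le L$ and $c\mu_0\le-\dot\mu_t\le L\mu_0$. In particular, $\mu_t$ and $\sigma_t$ are Lipschitz in total variation. The third and fourth components of $\Phi(P)$ are the indefinite integrals of $1_Ap\sigma$ and $1_J\kappa$.

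Define
\[
D_t=\sigma_t'-\sigma_t,\qquad F_t=y(t)\mathsf T_b\mu_t-\mu_t,\qquad H_t=y(t)(\mathsf T_{-\theta'}\sigma_t'-\mathsf T_{-\theta'}\sigma_t),
\]
and let $H^*=\sup_J\|H_t\|$. Since $\mu_t'=y'(t)\mathsf T_{-\theta'}\sigma_t'$ and $\mathsf T_{-\theta'}\sigma_t=\mathsf T_b\mu_t$, we have $\|\mu_t'-\mu_t-F_t-H_t\|\le\epsilon$ on $J$. For positive measures $\gamma$ and $\gamma'$,
\[
\mathsf T_a\gamma'-\mathsf T_a\gamma=\frac{e^{a^{\T}w}(\gamma'-\gamma)-\{(\gamma'-\gamma)(e^{a^{\T}w})\}\,\mathsf T_a\gamma'}{\gamma(e^{a^{\T}w})}.
\]
Apply this identity with $a=-\theta'$ to $\sigma_t$ and $\sigma_t'$. It gives $H_t=N_tD_t$ for linear operators $N_t$ with $\|N_t\|\le L$ and $\|N_t-N_s\|\le L|t-s|$. Applying it with $a=\theta'$ to $\mathsf T_{-\theta'}\sigma_t$ and $\mathsf T_{-\theta'}\sigma_t'$ gives $\|D_t\|\le L\|H_t\|$.

Because $\sigma'$ is Lipschitz, integration by parts shows that the integral of $(p'-p)\sigma'$ has norm at most $L\epsilon$ over any subinterval of $J$, and also over $A_1$ and $A_2$. Subtracting the two versions of \eqref{eq:flow} therefore gives
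\begin{equation}\label{eq:const}
\|(F_t+H_t)-(F_s+H_s)\|\le L(\eta H^*+\epsilon)\qquad(s,t\in J).
\end{equation}
Let $\langle\cdot\rangle_i$ denote the average over $A_i$ with weight $p$. The third component of $\Phi$ gives $\|\langle D\rangle_i\|\le L_J\epsilon$. As $N_t$ varies by at most $L\eta$ on $J$,
\begin{equation}\label{eq:avg}
\|\langle H\rangle_i\|\le L\eta H^*+L_J\epsilon\qquad(i=1,2).
\end{equation}

\emph{Step 3: a wrong coefficient produces a drift.} Write $F_t=(r_t-1)\mu_t$, where $r_t(w)=e^{b^{\T}w}/z_t$ and $z_t=\mu_t(e^{b^{\T}w})/y(t)$. Then $|r_t-1|\le L|b|$ and $\dot z_t/z_t=\dot\mu_t(r_t-1)/y(t)$. Hence
\[
\dot F_t=(r_t-1)\dot\mu_t-(\dot z_t/z_t)r_t\mu_t
\]
has total variation at most $L|b|$. By \eqref{eq:const} and \eqref{eq:avg}, $H^*\le L\eta(|b|+H^*)+L_J\epsilon$. For small $\eta$, it follows that $H^*\le L\eta|b|+L_J\epsilon$. Averaging \eqref{eq:const} over $s\in A_1$ and $t\in A_2$, and using \eqref{eq:avg} again, gives
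\begin{equation}\label{eq:upper}
\|\langle F\rangle_1-\langle F\rangle_2\|\le L\eta^2|b|+L_J\epsilon .
\end{equation}

For a lower bound, let $\ell_t=1-1/r_t$. Since $\mu_t(r_t\ell_t)=\mu_t(r_t-1)=0$ and $(r-1)^2/r\ge(\log r)^2$,
\[
\dot F_t(\ell_t)=\dot\mu_t\{(r_t-1)^2/r_t\}\le-c\,\mu_0\{(\log r_t)^2\}\le-c\,\Var(b^{\T}W)\le-c|b|^2 .
\]
Fix $s\in J$ and put $\ell=\ell_s$. We have $\|\ell\|_*\le L|b|$ and $\sup_w|\ell-\ell_t|\le L\eta|b|$ on $J$. For small $\eta$, therefore, $\dot F_t(\ell)\le-c|b|^2$ almost everywhere on $J$. The sets $A_1$ and $A_2$ are at least $\eta/3$ apart, so $(\langle F\rangle_1-\langle F\rangle_2)(\ell)\ge c\eta|b|^2$. Comparison with \eqref{eq:upper} gives
\[
c\eta|b|\le L\eta^2|b|+L_J\epsilon .
\]
This proves \eqref{eq:stab} when $\eta$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cox}(b)]
For $u\in C^1[0,1]$, define
\[
\mathcal I(u)=\int_0^1\pi_1u^2\dd t+\int_0^1\pi_0(u-\dot u-2)^2\dd t+\{u(1)-1\}^2 .
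\]
We first show that $\inf_u\mathcal I(u)>0$ implies \eqref{eq:overlap}. In $L_2(\pi_1\dd t)\oplus L_2(\pi_0\dd t)\oplus\mathbb R$, the infimum is the squared distance from $(0,2,1)$ to the subspace of vectors $(u,u-\dot u,u(1))$. If it is positive, then some $(k_1,k_0,k_*)$ is orthogonal to this subspace and satisfies $2\int\pi_0k_0+k_*\ne0$.

Put $h(t)=\int_0^te^s\pi_1(s)k_1(s)\dd s$. Substituting $u=e^tv$ in the orthogonality relation and integrating by parts gives
\[
\{h(1)+ek_*\}v(1)=\int_0^1(h+e^t\pi_0k_0)\dot v\dd t\qquad(v\in C^1[0,1]).
\]
Hence $ek_*=-h(1)$ and $e^t\pi_0k_0=-h$ almost everywhere, so $h$ is not identically zero. Since $h$ is continuous and $h(0)=0$, there is an interval $J\subset(0,1)$ on which $h$ is nonconstant and bounded away from zero. The first property gives $\int_J\pi_1>0$. The second gives $\pi_0>0$ almost everywhere on $J$. It also gives $\int_J1/\pi_0<\infty$, because $\int_Jh^2/\pi_0=\int_Je^{2t}\pi_0k_0^2<\infty$.

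Now suppose that \eqref{eq:overlap} fails, so that $\inf_u\mathcal I(u)=0$. Fix $u$. For large $n$, apply Lemma~\ref{l:hide} with $\beta=0$, $\beta'=3Kn^{-1/2}$ and $x=\beta'(u-1)$. Here $p=y=e^{-2t}$. Up to uniform errors $O(n^{-1})$, the three means in \eqref{eq:means} are
\[
\beta'u,\qquad\beta'(u-\dot u-2),\qquad\beta'\{u(1)-1\}.
\]
The likelihood ratio of $O$ under $Q$ relative to $P_0$ is 1 plus $RX_1$ times the relevant mean. The chi-squared divergence for one observation is thus at most $9K^2n^{-1}\{\mathcal I(u)+o(1)\}$. The total variation distance between the laws of the observed samples is then at most
\[
\omega+o(1),\qquad\omega=\tfrac12\big[\exp\{9K^2\mathcal I(u)\}-1\big]^{1/2}.
\]
The events $|\widehat\theta_1|\le Kn^{-1/2}$ and $|\widehat\theta_1-\beta'|\le Kn^{-1/2}$ are disjoint. Either the first fails under $P_0^n$, or the second fails under $Q^n$, with probability at least $(1-\omega)/2-o(1)$. By Lemma~\ref{l:hide}, the supremum in the theorem is at least this large. Since $\omega$ can be made arbitrarily small, the proof is complete.
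\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
Under $P_\beta$, the mean of $X_1$ in the risk set is $x_0(t)=-\tanh(t\sinh\beta)$. Its mean is $\varphi_\beta\{x_0(t)\}$ among failures at $t$, $x_0(t)$ among dropouts at $t$, and $x_0(1)$ among survivors. Define
\[
x(t)=
\begin{cases}
\varphi_\beta\{x_0(t)\},&0\le t\le\tau_1,\\[2pt]
e^{t-1}x_0(1)+\int_t^1e^{t-s}x_0(s)\dd s,&\tau_2\le t\le1,
\end{cases}
\]
and interpolate linearly on $[\tau_1,\tau_2]$. Both $|x|$ and $|\dot x|$ are at most an absolute constant times $|\beta|/(\tau_2-\tau_1)$. If $c$ is small enough, Lemma~\ref{l:hide} therefore applies with $\beta'=0$.

The means in \eqref{eq:means} become $x$, $x-\dot x$ and $x(1)$. They agree with those under $P_\beta$ for failures up to $\tau_1$, for dropouts from $\tau_2$ onward, and for survivors. No other subject is selected, so $O$ has the same law under $Q$ as under $P_\beta$. By Lemma~\ref{l:hide}, the law of the observed sample under $P_\beta$ is a limit in total variation of mixtures of null laws. A test of level $\alpha$ thus rejects with probability at most $\alpha$ under $P_\beta$. A uniformly consistent estimator would give tests with level tending to 0 and power tending to 1 at $P_\beta$ for $\beta\ne0$, so none exists.
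\end{proof}

\begin{thebibliography}{99}

\bibitem[Bhanja and Ghosh(1992)]{bhanja1992}
Bhanja, J. and Ghosh, J. K. (1992). Efficient estimation with many nuisance parameters, Parts I--III. \emph{Sankhy\=a, Series A}, 54.

\bibitem[Bonhomme(2012)]{bonhomme2012}
Bonhomme, S. (2012). Functional differencing. \emph{Econometrica}, 80:1337--1385.

\bibitem[Bonhomme et~al.(2026)]{bonhomme2026}
Bonhomme, S., Jochmans, K., and Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

\bibitem[Chamberlain(1987)]{chamberlain1987}
Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics}, 34:305--334.

\bibitem[Chatterjee et~al.(2003)]{chatterjee2003}
Chatterjee, N., Chen, Y.-H., and Breslow, N. E. (2003). A pseudoscore estimator for regression problems with two-phase sampling. \emph{Journal of the American Statistical Association}, 98:158--168.

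\bibitem[Che et~al.(2023)]{che2023}
Che, M., Han, P., and Lawless, J. F. (2023). Improving estimation efficiency for two-phase, outcome-dependent sampling studies. \emph{Electronic Journal of Statistics}, 17:1043--1073.

\bibitem[Chen and Chen(2000)]{chen2000}
Chen, Y.-H. and Chen, H. (2000). A unified approach to regression analysis under double-sampling designs. \emph{Journal of the Royal Statistical Society, Series B}, 62:449--460.

\bibitem[Klaassen(1987)]{klaassen1987}
Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Annals of Statistics}, 15:1548--1562.

\bibitem[Lawless et~al.(1999)]{lawless1999}
Lawless, J. F., Kalbfleisch, J. D., and Wild, C. J. (1999). Semiparametric methods for response-selective and missing data problems in regression. \emph{Journal of the Royal Statistical Society, Series B}, 61:413--438.

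\bibitem[Le~Cam(1986)]{lecam1986}
Le~Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, New York.

\bibitem[Lin et~al.(2013)]{lin2013}
Lin, D. Y., Zeng, D., and Tang, Z.-Z. (2013). Quantitative trait analysis in sequencing studies under trait-dependent sampling. \emph{Proceedings of the National Academy of Sciences}, 110:12247--12252.

\bibitem[Newey(2004)]{newey2004}
Newey, W. K. (2004). Efficient semiparametric estimation via moment restrictions. \emph{Econometrica}, 72:1877--1897.

\bibitem[Qiu et~al.(2026)]{qiu2026}
Qiu, S., Gruber, S., Shaw, P. A., Williamson, B. D., and van der Laan, M. J. (2026). Efficient targeted maximum likelihood estimators for two-phase design problems. arXiv:2602.24131.

\bibitem[Ritov and Bickel(1990)]{ritov1990}
Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Annals of Statistics}, 18:925--938.

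\bibitem[Robins and Ritov(1997)]{robins1997}
Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16:285--319.

\bibitem[Robins et~al.(1994)]{robins1994}
Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89:846--866.

\bibitem[Tao et~al.(2017)]{tao2017}
Tao, R., Zeng, D., and Lin, D. Y. (2017). Efficient semiparametric inference under two-phase sampling, with applications to genetic association studies. \emph{Journal of the American Statistical Association}, 112:1468--1476.

\bibitem[Tao et~al.(2020)]{tao2020}
Tao, R., Zeng, D., and Lin, D. Y. (2020). Optimal designs of two-phase studies. \emph{Journal of the American Statistical Association}, 115:1946--1959.

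\bibitem[Tsiatis and Ma(2004)]{tsiatis2004}
Tsiatis, A. A. and Ma, Y. (2004). Locally efficient semiparametric estimators for functional measurement error models. \emph{Biometrika}, 91:835--848.

\bibitem[van~der Vaart(1996)]{vdv1996}
van~der Vaart, A. W. (1996). Efficient maximum likelihood estimation in semiparametric mixture models. \emph{Annals of Statistics}, 24:862--878.

\bibitem[van~der Vaart(1998)]{vdv1998}
van~der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press, Cambridge.

\bibitem[Zeng and Lin(2014)]{zeng2014}
Zeng, D. and Lin, D. Y. (2014). Efficient estimation of semiparametric transformation models for two-phase cohort studies. \emph{Journal of the American Statistical Association}, 109:371--383.

\bibitem[Zhou and Wong(2025)]{zhou2025}
Zhou, Q. and Wong, K. Y. (2025). An optimal two-step estimation approach for two-phase studies. arXiv:2510.11587.

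\end{thebibliography}
\end{document}
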